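# Coresets for Hierarchical Nonparametric Estimation — the Case of HDP-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical nonparametric models let many groups of data share an unknown number of clusters. We determine how far such data can be compressed for HDP-Means, the hard clustering limit of the hierarchical Dirichlet process, and for its analogue with any fixed number $h$ of levels. This answers a question raised by Bachem, Lucic and Krause (2015). Let $\kappa$ be the optimal cost divided by the price of a global cluster. We construct coresets of size $\tilde O(\kappa^h)$, in any dimension and for queries of unbounded size. No method can improve the exponent: for $h\ge2$, two machines that share the data must exchange $\tilde\Omega(\kappa^h)$ bits merely to estimate the optimal cost. Thus HDP-Means needs summaries of quadratic size, whereas linear size suffices for DP-Means. The proof makes the clustering problem execute an interactive proof. We also show that the blow-up is caused by dimension. In $\mathbb R^d$, the optimal size for HDP-Means lies between $\kappa\min\{\kappa,2^{\Omega(d)}\}$ and $\kappa\min\{\kappa,d^{O(d)}\}$, up to logarithmic factors.

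## 1. Introduction

Large datasets often arrive in groups, such as patches within images or measurements within patients. The hierarchical Dirichlet process (HDP) of Teh et al. (2006) is the standard nonparametric model for such data. It maintains a global pool of clusters, from which each group selects the ones it needs. The construction can be nested when the groups are themselves grouped.

Kulis & Jordan (2012) derived hard clustering objectives from the Dirichlet process and the HDP, called *DP-Means* and *HDP-Means*. Bachem et al. (2015) showed that DP-Means has *coresets*, small weighted subsets on which every solution has approximately its true cost. They proposed this as a route to scaling nonparametric models in general, and named HDP-Means as a next target.

Hierarchies bring a new difficulty. The cost of a group is the value of an optimization problem that couples its points, so it is not a sum over points. Compressing each group separately leaves the number of groups unchanged. One can also sample the groups, but then the sample sizes of the levels multiply. We ask whether this product can be avoided.

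**Related Work.** For K-Means, coresets of size nearly linear in the number of centers exist in every dimension (Cohen-Addad et al., 2021). Lower bounds therefore concern the dependence on the accuracy (Cohen-Addad et al., 2022; Hu et al., 2026). The objective studied here is the squared Euclidean version of facility location with hierarchical costs, for which Svitkina & Tardos (2010) gave an approximation algorithm. Sampling a tree level by level is standard in multi-stage stochastic optimization (Swamy & Shmoys, 2012). We know of no earlier coreset for HDP-Means that reduces the number of groups, and of no superlinear lower bound.

**Our Contributions.** Let $h$ be the number of levels, so that $h=1$ is DP-Means and $h=2$ is HDP-Means. Let $\kappa$ be the number of global clusters that the optimal cost could pay for. We:

- construct coresets of size $\tilde O(\kappa^h)$ for unbounded queries in polynomial time,
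- reduce the size to $\tilde O(\kappa)$ for HDP-Means in fixed dimension, and prove that an exponential dependence on the dimension is then necessary, and
- prove a matching $\tilde\Omega(\kappa^h)$ lower bound for $h\ge 2$, which holds for all randomized interactive protocols that estimate the optimal cost.

## 2. Background

**HDP-Means clustering** A *hierarchy* $\mathcal P$ of depth $h$ is a rooted tree whose $n$ leaves lie at level $h$ and are points of $\mathbb R^d$. The edge above a node $u$ has a weight $w_u>0$. All weights of an input hierarchy equal one. Each level $i<h$ has a penalty $\lambda_i>0$, and $\lambda_v$ denotes the penalty at the level of $v$.

A *query* is a finite non-empty set $Q\subset\mathbb R^d$. For a leaf $x$, let $F_x(Q)=\operatorname{dist}(x,Q)^2$. For an internal node $v$, let

$$\Phi_v(Q)=\sum_{u\text{ child of }v}w_uF_u(Q),\qquad F_v(Q)=\min_{\emptyset\ne S\subseteq Q}\big(\lambda_v|S|+\Phi_v(S)\big).$$

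The objective is $\operatorname{cost}(\mathcal P,Q)=\lambda_0|Q|+\Phi_{\rm root}(Q)$. Equivalently, if $W_v$ is the product of the weights above $v$, then

$$\operatorname{cost}(\mathcal P,Q)=\min\Big(\sum_{v\text{ internal}}W_v\lambda_v|S_v|+\sum_{x\text{ leaf}}W_x\operatorname{dist}(x,S_{\operatorname{parent}(x)})^2\Big).\tag{1}$$

Here $S_{\rm root}=Q$, and every other internal node chooses a non-empty subset of its parent's set. For $h=2$ this is the objective of Kulis & Jordan (2012): a global cluster costs $\lambda_0$, and each use of it by a group costs $\lambda_1$. We write

$$\mathrm{OPT}=\min_Q\operatorname{cost}(\mathcal P,Q),\qquad \kappa=\mathrm{OPT}/\lambda_0 .$$

**Coresets** A coreset for this objective has to remember which points occur together. For example, take $Q=\{0,1\}$ and $\lambda_1<1$. The groups $\{0,0\},\{1,1\}$ pay $\lambda_1$ each, and the groups $\{0,1\},\{0,1\}$ pay $2\lambda_1$ each, although the pooled data are identical. Our coresets are therefore hierarchies themselves.

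Throughout, $h$ is fixed and constants may depend on it. We assume $n\ge2$ and $0<\epsilon\le1/2$. The notation $\tilde O$ and $\tilde\Omega$ hides polylogarithmic factors and powers of $1/\epsilon$.

## 3. Coresets for HDP-Means

**Definition 3.1.** Let $\mathcal C$ be a weighted hierarchy with the same depth and penalties as $\mathcal P$, whose leaves are points of $\mathcal P$. It is an *$\epsilon$-coreset* if every query $Q$, of any size, satisfies

$$|\operatorname{cost}(\mathcal P,Q)-\operatorname{cost}(\mathcal C,Q)|\le\epsilon\operatorname{cost}(\mathcal P,Q).$$

Its *size* is its number of leaves.

### 3.1. Coresets in any dimension using importance sampling

**Step 1** We compute a rough solution that labels each leaf $x$ with a data point $a(x)$. For a point $a$ and a set $T$ of leaves, define

$$\operatorname{price}(a,T)=\sum_{x\in T}\|x-a\|^2+\sum_{v\text{ above some leaf of }T}\lambda_v .$$

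> **Algorithm 1** Greedy labeling
>
> **Require:** Hierarchy $\mathcal P$
> 1. Choose a data point $a$ and a non-empty set $T$ of unlabeled leaves minimizing $\operatorname{price}(a,T)/|T|$.
> 2. Set $a(x)=a$ for all $x\in T$.
> 3. Repeat until all leaves are labeled.

**Step 2** Let $A_v$ be the set of labels below $v$. Let $m_v(a)$ be the total weight, measured from $v$, of the leaves below $v$ with label $a$. The cost of the labeling below a node is

$$R_x=\|x-a(x)\|^2,\qquad R_v=\lambda_v|A_v|+\sum_{u\text{ child of }v}w_uR_u .$$

We favor children that carry much of this cost or much of some label.

> **Algorithm 2** Top-down importance sampling
>
> **Require:** Labeled hierarchy $\mathcal P$, sample size $s$
>
> For $i=0,\dots,h-1$, for each surviving node $v$ at level $i$, and independently for each child $u$ of $v$:
> 1. Set $p_u=\min\Big\{1,\ s\Big(\frac{R_u}{R_v}+\frac1{|A_v|}\sum_{a\in A_v}\frac{m_u(a)}{m_v(a)}\Big)\Big\}$.
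> 2. With probability $p_u$, keep $u$ and set $w_u=1/p_u$. Otherwise delete its subtree.

**Theorem 3.2.** For a suitable $s=O(\kappa\epsilon^{-9}\log^{11}n)$, Algorithms 1 and 2 run in polynomial time. With probability at least $1-n^{-2}$, they return an $\epsilon$-coreset of size at most $(4s)^h=\tilde O(\kappa^h)$.

*Proof sketch.* Following an idea of Feldman & Langberg (2011), we compare the cost with that of moving every point to its label. Up to a small relative error, $F_u(Q)$ is a linear function of $m_u$ plus a residual bounded by a multiple of $R_u$. Sampling preserves both parts. For very large queries, the penalty absorbs the residual. All proofs are given in full in the Appendix.

**Corollary 3.3.** If only queries with at most $\bar k$ centers must be preserved, coresets of size $\tilde O(\bar k^h)$ exist.

### 3.2. Nearly linear coresets using group splitting

In low dimension, the product of the two sample sizes can be avoided.

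**Theorem 3.4.** Every HDP-Means instance in $\mathbb R^d$ has an $\epsilon$-coreset of size $\kappa\,(d/\epsilon)^{O(d)}\log^{O(1)}n$. It can be computed in randomized polynomial time.

*Proof sketch.* We cut each group into pieces that need few centers, and treat the pieces as separate groups. A center used by two pieces is now paid for twice. We place the cuts so that this loss is small for every query. We then sample $\tilde O(\kappa)$ pieces and compress each of them.

Decompositions that preserve the *optimal* facility location cost appear in Czumaj et al. (2013) and Huang et al. (2025). Ours has to work simultaneously for every set of available centers.

## 4. Lower bounds

We now show that the exponent in Theorem 3.2 is optimal, even for algorithms that do not use coresets.

**Theorem 4.1.** For every $h\ge2$ there is an $\epsilon_h>0$ with the following property. Suppose the subtrees of the root are divided between two parties. Any randomized protocol that estimates $\mathrm{OPT}$ within a factor $1\pm\epsilon_h$ with probability $2/3$, on all inputs with $\mathrm{OPT}/\lambda_0\le\kappa$, communicates $\tilde\Omega(\kappa^h)$ bits. This holds already for $d=O(\log\kappa)$ and $n=\kappa^{O(1)}$.

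By Theorem 3.2, a single message of $\tilde O(\kappa^h)$ weighted points suffices. Theorem 4.1 also implies that a $p$-pass streaming algorithm needs $\tilde\Omega(\kappa^h/p)$ bits of memory.

**Theorem 4.2.** For every $h\ge2$ there are $\epsilon_h,c_h>0$ such that the following holds for all sufficiently large $\kappa$ and $d$. Consider inputs in $\mathbb R^d$ with $\mathrm{OPT}/\lambda_0\le\kappa$ and $n=\kappa^{O(1)}$. Any summary that determines the costs of all queries within a factor $1\pm\epsilon_h$ needs

$$\tilde\Omega\big(\kappa\cdot\min\{\kappa,2^{c_hd}\}^{h-1}\big)$$

bits in the worst case. The same bound holds for the size of $\epsilon_h$-coresets.

*Proof sketch.* The objective alternates between minimizing over subsets and averaging over children. We read it as a game in which a prover chooses the subsets and a verifier chooses a random child. Each subset encodes a message of about $\kappa$ bits. With such messages, the round-by-round reduction of the sum-check protocol (Lund et al., 1992) certifies any entry of a table of about $\kappa^h$ bits stored in the bottom groups. A probabilistically checkable proof makes a rejection cost a constant fraction of the objective. The optimum then reveals whether two tables have a one in the same position.

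Aaronson & Wigderson (2009) used the sum-check method for set disjointness, and Abboud et al. (2017) derived hardness of approximation from their protocol. Making games against a random player robust in this way goes back to Condon et al. (1997); see also Drucker (2011). Our contribution is to realize such a game by Euclidean clustering, with one level per move and a number of centers nearly linear in the message length.

## 5. Conclusion

Coresets extend from DP-Means to hierarchies of any fixed depth. Each level multiplies their size by about $\kappa$, and in the worst case no two-party protocol does better. For HDP-Means in fixed dimension, the hierarchy costs only logarithmic factors.

These results are theoretical, and we have not optimized the powers of $1/\epsilon$ and $\log n$. We leave open the gap between $2^{\Omega(d)}$ and $d^{O(d)}$, whether Theorem 3.4 extends to $h\ge3$, and whether $\epsilon_h$ can be chosen independently of $h$.

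## 6. Appendix

Sections 6.1 and 6.2 prove the upper bounds. Sections 6.3 to 6.5 prove the lower bounds.

### 6.1. Analysis of top-down importance sampling

Let $R=R_{\rm root}$ be the cost of the labeling on the input, and let $\beta=2(1+\ln n)$.

**Lemma 6.1.** Algorithm 1 runs in polynomial time, and $R\le\beta\,\mathrm{OPT}$.

*Proof.* The pairs $(a,T)$ form a weighted set cover instance on the leaves. Partition the leaves according to the center that serves them in an optimal solution of (1). A center serving $T$ belongs to $S_v$ for every $v$ above a leaf of $T$. Some point of $T$ has at most twice its squared error on $T$. Hence there is a cover of price at most $2\,\mathrm{OPT}$.

The greedy cover loses a factor of at most $1+\ln n$ (Chvátal, 1979), and its price is at least $R$. For each $a$ and each value of $|T|$, dynamic programming on the tree finds the cheapest $T$. □

Define $M_v(Q)=\sum_a m_v(a)\operatorname{dist}(a,Q)^2$.

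**Lemma 6.2.** In any labeled weighted hierarchy, and for all $0<\delta\le1$,

$$|F_v(Q)-M_v(Q)|\le\delta M_v(Q)+2R_v/\delta .$$

The same bound holds for $\Phi_v$. In particular, $M_v\le2\Phi_v+8R_v$.

*Proof.* For a leaf $x$, write $D=\operatorname{dist}(a(x),Q)$. Let each node $u$ in the subtree of $v$ choose, for every $a\in A_u$, the center of $Q$ nearest to $a$. These sets are nested and have at most $|A_u|$ elements. The leaf $x$ pays at most $(1+\delta)D^2+(1+1/\delta)R_x$.

Conversely, under any choice of sets it pays at least $D^2-2D\sqrt{R_x}\ge(1-\delta)D^2-R_x/\delta$. Summing over the leaves proves the first claim, and summing over children proves the second. The last claim is the case $\delta=1/2$. □

**Lemma 6.3.** Let $0<\delta\le1/2$ and $r_0\le r_1\le r_0(n/\delta)^{O(1)}$. There is a set $\mathcal N\subset\mathbb R^d$ with $\log|\mathcal N|=O(\delta^{-3}\log n)$ and the following property. Every $q$ within distance $r_1$ of the data has a $q'\in\mathcal N$ such that, for all data points $x$,

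$$\big|\|x-q'\|^2-\|x-q\|^2\big|=O(\delta)\big(\|x-q\|^2+r_0^2\big).$$

*Proof.* Narayanan & Nelson (2019) give a map $f:\mathbb R^d\to\mathbb R^{d'}$, with $d'=O(\delta^{-2}\log n)$, such that

$$\|x-q\|\le\|f(x)-f(q)\|\le(1+\delta)\|x-q\|$$

for all data points $x$ and all $q\in\mathbb R^d$. For each $x$ and each $0\le j\le\lceil\log_2(2r_1/r_0)\rceil$, cover the ball of radius $2^jr_0$ around $f(x)$ by $(3/\delta)^{d'}$ balls of radius $\delta2^jr_0$. Let $\mathcal N$ contain one point from each non-empty preimage of a small ball.

Given $q$, use its nearest data point and the smallest $j$ whose ball contains $f(q)$. This yields $q'$ with $\|f(q)-f(q')\|\le8\delta(r_0+\|x-q\|)$ for all $x$. The triangle inequality gives the claim. □

*Proof of Theorem 3.2.* Let $\delta=c\epsilon/\beta$ for a small constant $c$, and let $K=\lceil R/(\delta^2\lambda_0)\rceil$. Note that $|A_v|\le R/\lambda_0\le K$. Take $\mathcal N$ from Lemma 6.3 with $r_0^2=R/n$ and $r_1^2=CR/\delta^2$. Set $s=C'K\delta^{-7}\log n$. Here $C$ and $C'$ are large constants. Call a query *small* if it consists of at most $K$ points of $\mathcal N$.

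*One node.* When $v$ is processed, its subtree is still unchanged. Suppose numbers $g_u$ satisfy $\sum_u|g_u|\le G$, and $|g_u|\le Gp_u/s'$ whenever $p_u<1$. For $0<t\le1$, Bernstein's inequality gives

$$\Pr\Big[\Big|\sum_{u\text{ kept}}g_u/p_u-\sum_ug_u\Big|>tG\Big]\le2e^{-s't^2/3}.$$

Let $E_u(S)$ be $F_u(S)-M_u(S)$, clipped to $[-2R_u/\delta,2R_u/\delta]$. By Lemma 6.2, $|F_u-M_u-E_u|\le\delta M_u$. We apply the inequality in three ways:

- to $g_u=m_u(a)$ for each label $a$, with $G=m_v(a)$, $s'=s/K$ and $t=\delta$;
- to $g_u=R_u$, with $G=R_v$, $s'=s$ and $t=1$;
- to $g_u=E_u(S)$ for each small query $S$, with $G=2R_v/\delta$, $s'=s$ and $t=\delta^2$.

Since $\sum_up_u\le2s$, at most $4s$ children survive, except with probability $e^{-\Omega(s)}$. There are at most $hn$ internal nodes and $(|\mathcal N|+1)^K$ small queries. So all these estimates hold together with probability at least $1-n^{-2}$.

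On this event, sampling at $v$ changes each $m_v(a)$ by a factor $1\pm\delta$ and at most doubles $R_v$. For small $S$, it changes $\Phi_v(S)$ by at most

$$4\delta M_v(S)+2\delta R_v\le34\delta\big(\Phi_v(S)+R_v\big).$$

*All levels.* Non-empty subsets of small queries are small. Hence a bound of the last form passes from $\Phi_v$ to $F_v$, and then to the parent of $v$. Use the subscripts $\mathcal P$ and $\mathcal C$ for the root quantities of the input and the output. After the $h$ rounds, we have $R_{\mathcal C}\le2^hR$ and $m_{\mathcal C}(a)=(1\pm O(\delta))m_{\mathcal P}(a)$. Moreover,

$$|\Phi_{\mathcal C}(S)-\Phi_{\mathcal P}(S)|=O(\delta)\big(\Phi_{\mathcal P}(S)+R\big)\quad\text{for all small }S.\tag{2}$$

*All queries.* Suppose first that $|Q|>K$ or $M_{\mathcal P}(Q)>R/\delta^2$. Then $R/\delta\le\delta\big(\lambda_0|Q|+M_{\mathcal P}(Q)\big)$. Applying Lemma 6.2 to both hierarchies gives

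$$|\Phi_{\mathcal C}(Q)-\Phi_{\mathcal P}(Q)|=O\big(\delta M_{\mathcal P}(Q)+R/\delta\big)=O(\delta)\big(\operatorname{cost}(\mathcal P,Q)+R\big).$$

Otherwise, both $\Phi_{\mathcal C}(Q)$ and $\Phi_{\mathcal P}(Q)$ are $O(R/\delta^2)$. All weights are at least one, so centers farther than $r_1$ from the data serve no leaf and can be discarded. Replace each remaining center by its representative in $\mathcal N$. Both hierarchies have total leaf weight $O(n)$, so by (1) this changes each $\Phi$ by $O(\delta)(\Phi+R)$. Now (2) gives the same error bound as in the first case.

Finally, $R\le\beta\operatorname{cost}(\mathcal P,Q)$, so the error is at most $\epsilon\operatorname{cost}(\mathcal P,Q)$. □

The proof also applies if Algorithm 2 stops after any round, or if $n$ is only an upper bound on the number of leaves.

*Proof of Corollary 3.3.* Let $V$ be the least cost of a query with at most $\bar k$ centers, and replace $\lambda_0$ by $V/\bar k$. This at most doubles the cost of each such query, and the new instance has $\kappa\le2\bar k$. The difference between the costs on $\mathcal P$ and $\mathcal C$ does not depend on $\lambda_0$. So an $(\epsilon/2)$-coreset for the new instance suffices. □

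### 6.2. Proof of Theorem 3.4

Let $\lambda=\lambda_1$, and let $F_P$ be the function $F_v$ of a group with point set $P$.

**Lemma 6.4.** A group $P$ can be partitioned in polynomial time into pieces $P_t$ such that, for all $Q$,

$$F_P(Q)\le\sum_tF_{P_t}(Q)\le(1+O(\epsilon))F_P(Q),$$

and $\min_QF_{P_t}(Q)\le\lambda(d/\epsilon)^{O(d)}\log^2n$ for each $t$.

*Proof.* The left inequality holds for every partition, since $P$ can use the union of the pieces' centers.

*Bounding the number of scales.* Join points at distance at most $2\sqrt{\lambda/\epsilon}$, and split $P$ into connected components. A center is within $\sqrt{\lambda/\epsilon}$ of at most one component. Any other component that uses it has a point paying more than $\lambda/\epsilon$ to reach it, and we charge the extra penalty to that point. This loses a factor of at most $1+\epsilon$, so we may assume that $P$ is connected.

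Next, round the points to a grid, moving each by at most $\epsilon\sqrt{\lambda/n}$. This changes $F$ by a factor $1\pm O(\epsilon)$ for every non-empty subset of $P$. The non-zero distances now span $\ell=O(\log(nd/\epsilon))$ dyadic scales.

*A reference solution.* Compute a constant factor DP-Means solution $A\subseteq P$ (Jain & Vazirani, 2001). Let $a(x)$ be the center nearest to $x$, and give each $a\in A$ the mass

$$\mu(a)=1+\lambda^{-1}\sum_{a(x)=a}\|x-a\|^2 .$$

Then $\lambda\mu(A)=O(F_P(Q))$ for all $Q$. An exponential grid of $2^{O(d)}\ell$ data points around $a$ divides the error of its cluster by four (Har-Peled & Mazumdar, 2004). We add such grids as long as this lowers the cost by at least $\lambda$. Afterwards, $\mu(a)\le2^{O(d)}\ell$ for all $a$.

*Carving.* We use region growing (Awerbuch, 1985). Let $J=\lceil5d/\epsilon^2\rceil$ and $B=(d/\epsilon)^{Cd}\ell^2$, where $C$ is a large constant. Repeat the following for $t=1,2,\dots$ while the remaining centers have mass at least $B$.

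Take a smallest closed ball that is centered at a remaining center and has remaining mass at least $B$. Its radius $r_t$ is positive, and $r_t$ does not decrease with $t$. The remaining centers in the doubled ball are covered by $9^d$ balls of radius $r_t/2$ around remaining centers, so their mass is at most $9^dB$. Since $(1+\epsilon^2)^J>9^d$, there is a $j<J$ such that enlarging the radius from $r_t(1+j/J)$ to $r_t(1+(j+1)/J)$ multiplies the mass by at most $1+\epsilon^2$.

Remove the centers within the larger radius, and let $P_t$ be the union of their clusters. Call the removed centers outside the smaller radius *bad*. Let $D_t$ be the concentric ball whose radius lies halfway between the two.

The centers left at the end form a last piece, with $D_t=\mathbb R^d$. Every piece has mass at most $9^dB$, which proves the bound on its optimal cost. The bad centers have total mass at most $\epsilon^2\mu(A)$. Every other center of piece $t$ lies in $U_t=D_t\setminus\bigcup_{t'<t}D_{t'}$. It is also at distance at least $r_{t'}/(2J)$ from the boundary of each ball $D_{t'}$ with $t'\le t$.

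*Distributing the centers.* For each ball $D_t$, choose a set $Z_t$ such that every $x\in P$ is within

$$\epsilon\max\{r_t/(2J),\ \operatorname{dist}(x,D_t)\}$$

of $Z_t$. An exponential grid achieves $|Z_t|\le O(J/\epsilon)^d\ell$.

Let $S\subseteq Q$ attain $F_P(Q)$. Give piece $t$ the set $S_t$ that consists of:

- the centers in $S\cap U_t$,
- the center of $S$ nearest to each bad center of the piece, and
- the center of $S$ nearest to each $z\in Z_{t'}$, for every ball $D_{t'}$ with $t'\le t$ that meets $D_t$.

We first count these centers. Fix $t'$, and consider the later balls that meet $D_{t'}$ and have $r_t\in[r,2r)$. They remove mass from a region of diameter $O(r)$. When the first of them is chosen, this region has mass at most $2^{O(d)}B$, and each of them removes at least $B$. So $Z_{t'}$ is used by at most $2^{O(d)}\ell$ pieces. There are at most $\mu(A)/B$ balls, and the sets $U_t$ are disjoint. For large $C$, this gives $\sum_t|S_t|\le|S|+O(\epsilon)\mu(A)$.

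Now let $x\in P_t$, let $a=a(x)$, and let $q\in S$ be nearest to $x$. If $q\in U_t$, the cost of $x$ is unchanged. Otherwise we use the bound $\operatorname{dist}(x,S_t)\le\|x-q\|+2\|x-z\|$, which holds for every $z$ whose nearest center was added to $S_t$.

If $a$ is bad, take $z=a$. Then $x$ pays at most $(1+\epsilon)\|x-q\|^2+O(1/\epsilon)\|x-a\|^2$.

If $a$ is not bad, some ball $D_{t'}$ with $t'\le t$ meets $D_t$ and contains exactly one of $a$ and $q$. Both $r_{t'}/(2J)$ and $\operatorname{dist}(x,D_{t'})$ are then at most $\|x-a\|+\|x-q\|$. Taking the nearest $z\in Z_{t'}$, we see that $x$ pays at most $(1+O(\epsilon))\|x-q\|^2+O(\epsilon)\|x-a\|^2$.

In total, the cost increases by $O(\epsilon)\big(F_P(Q)+\lambda\mu(A)\big)=O(\epsilon)F_P(Q)$. □

*Proof of Theorem 3.4.* Replace every group by its pieces. All costs, and hence $\kappa$, change by a factor $1+O(\epsilon)$. Run Algorithm 1 and the first round of Algorithm 2, which keeps $\tilde O(\kappa)$ weighted pieces.

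Then replace each kept piece by an $\epsilon$-coreset for DP-Means with penalty $\lambda_1$, using Theorem 3.2 with $h=1$. By Lemma 6.4, it has size $(d/\epsilon)^{O(d)}\log^{O(1)}n$. It preserves $F_{P_t}(Q)$ within $1\pm\epsilon$, because this is a minimum of DP-Means costs. Rescaling $\epsilon$ completes the proof. □

### 6.3. Realizing games by clustering

A *hitting game* on $[N]$ is a tree with levels $0,\dots,h-1$, in which the edge weights from a node to its children sum to one. Each node has a weighted family of *demands* $T\subseteq[N]$ with $1\le|T|\le3$. At each node, the demands containing a given element have total weight at most 3.

A *strategy* gives each node $v$ a possibly empty set $I_v\subseteq[N]$ contained in its parent's set. The node pays $|I_v|$ plus the weight of its demands that are disjoint from $I_v$. The *value* of the strategy is the expected total payment along a random path from the root to level $h-1$.

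We turn a game into a hierarchy in $\mathbb R^N$. Let $\Lambda$ be a large integer, and set $\lambda_0=\Lambda+1$ and $\lambda_i=1$ for $i\ge1$. To *attach* a point $x$ to $v$ with weight $w$, add a path from $v$ to a new leaf $x$. Its first edge has weight $w$ and its other edges have weight one. The path contributes $w\operatorname{dist}(x,S_v)^2$ plus a constant.

Call the basis vector $e_l$ an *anchor* and $2e_l$ a *tip*.

- To every game node, attach each anchor with weight 2. For each of its demands $T$, attach $p_T=2\sum_{l\in T}e_l$ with the weight of $T$.
- To the root, also attach each anchor with weight $\Lambda^3$ and each tip with weight $\Lambda$. We call these points *heavy*.

For $I\subseteq[N]$, let $Q(I)$ consist of all anchors and the tips indexed by $I$.

**Lemma 6.5.** For every constant $\eta>0$ there is a constant $\Lambda$ with the following property. There is a number $c_0=O(N)$, determined by the total weight of demands of each size at each level, such that:

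1. $\operatorname{cost}(\mathcal P,Q(I))-c_0$ is the least value of a strategy with $I_{\rm root}=I$;
2. $\mathrm{OPT}-c_0$ is at least the least value of any strategy, minus $\eta N$.

*Proof.* We omit the constants contributed by the paths, which go into $c_0$. In this proof, $O(\cdot)$ does not depend on $\Lambda$.

The squared distance from $p_T$ to $Q(I)$ is $4|T|-4$ if $T$ meets $I$, and $4|T|-3$ otherwise. The root's penalty and the heavy points together cost $(2\Lambda+1)N+|I|$. So the sets $S_v=Q(I_v)$ cost a constant plus the value of the strategy. In particular, $\mathrm{OPT}\le2\Lambda N+O(N)$.

For the first claim, add all missing anchors to all game nodes. An added anchor costs 1 and saves at least 2, so the cost does not increase. The sets then have the form $Q(I_v)$.

For the second claim, take an optimal solution $(S_v)$ with $Q=S_{\rm root}$, and let $\tau=\Lambda^{-1/4}<1/4$. Let $U_l$ be the union of the open balls of radius $1/4$ around $e_l$ and radius $1$ around $2e_l$. The sets $U_l$ are disjoint. Define

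$$H_l=(\Lambda+1)|Q\cap U_l|+\Lambda^3\operatorname{dist}(e_l,Q)^2+\Lambda\operatorname{dist}(2e_l,Q)^2 .$$

Call $l$ *regular* if $Q\cap U_l$ consists of one center within $\tau$ of $e_l$ and possibly a second within $\tau$ of $2e_l$. There are three cases.

- If $l$ is regular with one center, at distance $t$ from $e_l$, then $H_l\ge\Lambda+1+\Lambda^3t^2+\Lambda(1-t)^2\ge2\Lambda+1-1/\Lambda$.
- If $l$ is regular with two centers, then $H_l\ge2\Lambda+2$.
- Otherwise, $H_l\ge2\Lambda+\max\{\sqrt\Lambda,\ (|Q\cap U_l|-2)\Lambda\}$. Indeed, either $\operatorname{dist}(e_l,Q)>\tau$, or $U_l$ contains at least three centers, or it contains two and $\operatorname{dist}(2e_l,Q)>\tau$.

Call a center *stray* if it lies in no $U_l$ with $l$ regular. A center outside all $U_l$ costs $\Lambda+1$. Comparing with $\mathrm{OPT}\le2\Lambda N+O(N)$ shows that there are $O(N/\sqrt\Lambda)$ stray centers and irregular indices.

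Call $l$ *spoiled* if it is irregular, or if some stray center $q$ has $\|q\|\le7$ and $l$-th coordinate larger than $1/4$. A stray center spoils at most 784 indices in this way, so $O(N/\sqrt\Lambda)$ indices are spoiled. If $q$ is stray, and neither $l$ nor any element of $T$ is spoiled, then

$$\|e_l-q\|\ge\tfrac34,\qquad \|p_T-q\|^2\ge\min\big\{\tfrac{49}{16}|T|,\ (7-\sqrt{12})^2\big\}\ge4|T|-3.\tag{3}$$

At all game nodes, move each non-stray center to its anchor or tip, delete the stray centers, and add all missing anchors. The new sets are nested and have the form $Q(I_v)$. By the three cases above, the cost of the root's penalty and the heavy points increases by at most $N/\Lambda$. The remaining terms at a node change as follows.

- Every demand now has squared distance at most 9. So the demands and anchors that involve spoiled indices add $O(N/\sqrt\Lambda)$.
- The squared distance of any other demand increases by $O(\tau)$. If it was served by a stray center, this follows from (3).
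- An unspoiled anchor is already present at the root. Adding it at another node costs 1 and saves at least $2(3/4)^2>1$.

The total increase is $O(\tau N)$, which is at most $\eta N$ for large $\Lambda$. □

### 6.4. A hitting game for set intersection

We use PCPs of proximity, also called assignment testers, of nearly linear size. Converting their constant-size constraints to clauses gives the following form.

**Theorem 6.6** (Ben-Sasson & Sudan, 2008; Dinur, 2007). There is a constant $\rho>0$ with the following property. For every satisfiable Boolean circuit $\Gamma(y)$ of size $m$, there is a CNF formula $\psi(y,y')$ with at most three literals per clause and $m\log^{O(1)}m$ variables and clauses, such that:

1. if $\Gamma(y)=1$, then some $y'$ satisfies $\psi(y,y')$;
2. for all $y,y'$, the fraction of violated clauses is at least $\rho$ times the relative Hamming distance from $y$ to $\Gamma^{-1}(1)$.

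**Lemma 6.7.** Let $h\ge2$. There is a constant $\gamma>0$ such that, for every $k\ge2$, there are $N=\tilde O(k)$, $b=O(N)$, and hitting games $G(X,Y)$ on $[N]$ for $X,Y\subseteq[k]^h$, with the following properties.

1. Every strategy has value at least $b$.
2. For each $r\in X\cap Y$, some strategy has value $b$. Denote its root set by $I(r,X,Y)$.
3. If $X\cap Y=\emptyset$, every strategy has value at least $b+\gamma N$.
4. If $r\notin X'\cap Y'$, every strategy for $G(X',Y')$ with root set $I(r,X,Y)$ has value at least $b+\gamma N$.

The root's demands are fixed, and each subtree of the root depends only on $X$ or only on $Y$. All games have the same $c_0$, and all weights have a common denominator $k^{O(1)}$.

*Proof.* *The protocol.* Let $\mathbb F$ be a field whose size is a power of two in $[2hk,4hk)$. Identify $[k]$ with $k$ of its elements. Let $f_1,f_2:\mathbb F^h\to\mathbb F$ be the polynomials of degree less than $k$ in each variable that agree on $[k]^h$ with the indicators of $X$ and $Y$.

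The nodes at level $i\ge1$ are the tuples $(\sigma,t_1,\dots,t_i)\in\{1,2\}\times\mathbb F^i$, and the edge weights are uniform. Each level sends a message. All polynomials in messages are univariate of degree less than $k$.

- The root sends $r\in\mathbb F^h$ and one polynomial $\pi_1$ for each $\sigma$.
- A node at level $1\le i\le h-2$ sends a polynomial $\pi_{i+1}$.
- The message at level $h-1$ is *prescribed*. It consists of $(\sigma,t_1,\dots,t_{h-1})$ and $\pi_h=f_\sigma(t_1,\dots,t_{h-1},\cdot)$.

Using the $\pi_1$ that belongs to $\sigma$, a path is *accepted* if

$$r\in[k]^h,\qquad\pi_1(r_1)=1,\qquad\pi_i(t_i)=\pi_{i+1}(r_{i+1})\quad(1\le i<h).$$

Define $\pi_i^*=f_\sigma(t_1,\dots,t_{i-1},\cdot,r_{i+1},\dots,r_h)$. If $r\in X\cap Y$, sending these polynomials makes every path accepted.

If $r\in[k]^h\setminus(X\cap Y)$, then $f_\sigma(r)=0$ for some $\sigma$. On an accepted path with this $\sigma$, we have $\pi_1\ne\pi_1^*$ and $\pi_h=\pi_h^*$. So some $i<h$ has $\pi_i\ne\pi_i^*$ but $\pi_i(t_i)=\pi_i^*(t_i)$. Both polynomials are determined before $t_i$ is drawn, so this has probability at most $hk/|\mathbb F|\le1/2$. Hence, whenever $r\notin X\cap Y$, a random path is rejected with probability at least $1/4$.

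*The formula.* Pad all messages to a common length $\tilde O(k)$. Encode them with a systematic binary code that has constant rate, constant relative distance $\delta_0$, and encoding circuits of linear size (Spielman, 1996). Let $\Gamma(y^0,\dots,y^{h-1})$ check that all blocks $y^i$ are codewords and that their messages are accepted. This circuit has size $\tilde O(k)$ and does not depend on $X$, $Y$ or the path.

Take $\psi$ from Theorem 6.6. By repeating all clauses, we may assume that their number $|\psi|$ is at least the number of variables. The variables of $y^i$ have *level* $i$, and the auxiliary variables have level $h-1$.

*The game.* Replace each variable by several copies. Their number is the least power of two that exceeds the number of occurrences of the variable. The ground set consists of the two literals of every copy, so $N=\Theta(|\psi|)$. A node at level $i$ has the following demands of weight 2.

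- For a copy of level greater than $i$, each of its two literals is a singleton demand.
- For a copy of level at most $i$, the pair of its literals is a demand. The exception is a copy of a variable of $y^{h-1}$, whose demand is the single literal given by the encoded prescribed message.

A node at level $h-1$ also has *clause demands*. Each clause spreads weight one uniformly over all ways of replacing its variables by copies. The clause demands that involve a given copy have total weight at most one.

Consider what a node at level $i$ pays for the literals and weight-2 demands of one copy. This payment is smallest if the node keeps both literals when the copy has level greater than $i$, and exactly one otherwise. For $y^{h-1}$, that one must be the prescribed literal. Any other choice costs at least one more, and we call it a *fault*. Let $b$ be the sum of the smallest payments over all copies and levels. This proves property 1.

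For property 2, let all copies follow the encodings of the honest messages, and let each bottom node choose satisfying auxiliary variables. Then there are no faults and every clause demand is hit.

*Soundness.* Take any strategy and any path. Give the copies in $y^{h-1}$ their prescribed values. Call any other copy of level $i$ true if the path's node at level $i$ keeps its positive literal. Unless a copy has a fault at its own level, nestedness implies that the bottom node does not hold its false literal.

So a violated clause demand is missed unless it involves a faulty copy. Each fault costs at least one and affects clause demands of weight at most one. The value is therefore at least $b$ plus the expected weight of violated clause demands.

This weight is the expected number of violated clauses of $\psi$ when each variable is read from a uniformly random copy, chosen independently of the path. Fix these copies. Then $y^i$ depends only on the node at level $i$. Decoding each block to a nearest codeword thus gives a valid way of sending messages in the protocol.

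On a rejected path, $y$ has relative distance at least $\delta_0/(2h)$ from $\Gamma^{-1}(1)$, since otherwise its blocks would decode to an accepted input. In properties 3 and 4, the decoded $r$ is outside the intersection. The expected number of violated clauses is then at least $\rho\delta_0|\psi|/(8h)\ge\gamma N$.

The remaining claims hold by construction, since all denominators are powers of two. □

### 6.5. Proofs of Theorems 4.1 and 4.2

Apply Lemma 6.5 to $G(X,Y)$ with $\eta=\gamma/2$, and call the resulting hierarchy $\mathcal P(X,Y)$. Let $V=c_0+b=O(N)$, and choose a constant $\epsilon_h$ much smaller than $\gamma N/V$. We make two adjustments.

*Dimension.* All points belong to a fixed set of size $O(N^3)$. Map this set into $O(\epsilon_h^{-2}\log N)$ dimensions, preserving squared distances within $1\pm\epsilon_h$ (Johnson & Lindenstrauss, 1984). The cost of every query $Q(I)$ is preserved within the same factor.

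So is $\mathrm{OPT}$. Indeed, by (1) it is a minimum over partitions of the leaves. The penalties depend only on the partition, and the error of each part about its centroid is a positive combination of squared pairwise distances.

*Weights.* Let $D=k^{O(1)}$ be the common denominator. Multiply all edge weights by $D$ and each $\lambda_i$ by $D^{h-i}$. This multiplies every cost by $D^h$, a factor that we suppress below. Replacing integer weights by repeated subtrees gives an unweighted hierarchy with $n=k^{O(1)}$ and $\mathrm{OPT}/\lambda_0=O(N)=\tilde O(k)$.

*Proof of Theorem 4.1.* Choose $k=\kappa/\log^C\kappa$, rounded down, for a large constant $C$. Given $X$ and $Y$, the two parties build their subtrees of $\mathcal P(X,Y)$ without communicating. The first party also holds the points attached to the root.

By Lemmas 6.5 and 6.7, and up to the factor $1\pm\epsilon_h$,

$$\mathrm{OPT}\le V\ \text{ if }X\cap Y\ne\emptyset,\qquad \mathrm{OPT}\ge V+\gamma N/2\ \text{ otherwise.}$$

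An estimate of $\mathrm{OPT}$ therefore decides disjointness on a universe of size $k^h$. This requires $\Omega(k^h)$ bits of randomized communication (Kalyanasundaram & Schnitger, 1992). □

*Proof of Theorem 4.2.* Let $k=\lfloor\min\{\kappa/\log^C\kappa,2^{c_hd}\}\rfloor$, where $c_h$ is small enough for the construction to fit into $\mathbb R^d$. Let $\mathcal X$ be the family of subsets of $[k]^h$ of size $\lfloor k^h/2\rfloor$. For $(X_1,\dots,X_g)\in\mathcal X^g$, place translates of the hierarchies $\mathcal P(X_j,X_j)$ along a line, at spacing 100, and merge their roots. We can take $g=\Theta(\kappa/N)$ while keeping $\mathrm{OPT}/\lambda_0\le\kappa$.

Consider *test queries* that consist of one set $Q(I_j)$ in each translate. Their costs add over the translates. Indeed, within one translate, replacing all foreign centers by one fixed local center preserves nestedness and does not increase the cost.

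A greedy choice gives $|\mathcal X|^{g/2}/2^g=2^{\Omega(gk^h)}$ tuples, any two of which differ in at least $g/2$ positions. Take two such tuples $(X_j)$ and $(X'_j)$. Choose $r^j\in X_j$, with $r^j\notin X_j'$ whenever $X_j\ne X_j'$, and set $I_j=I(r^j,X_j,X_j)$. Up to the factor $1\pm\epsilon_h$, this test query costs $gV$ on the first instance and at least $gV+\gamma Ng/2$ on the second. So all the chosen instances need different summaries, and some summary has

$$\Omega(gk^h)=\tilde\Omega(\kappa k^{h-1})$$

bits.

It remains to encode a coreset of size $s\le\kappa^h$ with $O(s\log\kappa)$ bits. Its tree takes $O(s)$ bits, and its points come from a fixed set of size $\kappa^{O(1)}$. Apply the coreset property to a single center whose distance from every data point lies between 1 and $\kappa^{O(1)}$. By (1), all products $W_v$ are then at most $\kappa^{O(1)}$. Rounding them up to multiples of a sufficiently small inverse power of $\kappa$ changes the cost of each test query by a factor of at most $1+\epsilon_h$. The rounded coresets still distinguish the instances, so $s=\tilde\Omega(\kappa k^{h-1})$ for one of them. □
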